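# State Equivalence Is Symmetry in Noisy Gridworlds with Wide Passages and a Goal in Open Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process can be reduced by its symmetries or, more generally, by homomorphisms. We show that the two give the same reductions of the state set in a large class of spatial problems. Consider a gridworld in any dimension, with any finite set of steps that reaches the whole lattice and with rewards attached to cells. Let the actions be noisy, in a sense that covers random slips and almost all step distributions with a common support. Suppose either that there are no walls and some reward value occurs at only finitely many cells, or that a uniquely rewarded goal is far enough from the walls and a large enough ball can slide from it over every cell. Then the state classes of every homomorphism are the orbits of a finite group of affine symmetries. The main step is a proof that every lumping, with a finite block, of an irreducible finite-range random walk on $\mathbb Z^d$ is an orbit partition. For compass moves we also give small explicit conditions that allow a goal in a corner.

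## 1 Introduction

Model minimization replaces a Markov Decision Process (MDP) by a smaller one whose solutions carry over to the original [5]. Ravindran and Barto [15] based it on homomorphisms, which may recode actions differently in different states. They proved that every group of symmetries yields a homomorphism. The converse fails in general, but they remarked that the quotient by the symmetry group is frequently a minimal image. They also suggested that symmetries are especially convenient in spatial problems. This leaves a basic question: once the symmetries of a spatial problem have been used, is there anything left for a homomorphism to find?

Consider the diamond-shaped gridworld $|x_1|+|x_2|\le n$, with four compass actions and the goal at its centre. It has about $2n^2$ cells and eight symmetries. If the actions are deterministic, all cells at the same distance from the goal are equivalent. The minimal image then has $n+1$ states, far fewer than symmetry can explain. Now let each action slip in a uniformly random direction with some positive probability, however small. All of the extra reduction disappears, and exactly the eightfold symmetry remains.

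We show that this is a general phenomenon. The results concern gridworlds with rewards attached to cells and with noisy actions, as defined in Section 2.

- Suppose there are no walls and some reward value occurs at only finitely many cells. Then every homomorphism partitions the states into the orbits of a finite group of affine symmetries (Theorems 1 and 3).
- Suppose the walls are arbitrary and a uniquely rewarded goal is far enough from them. Then the classes are orbits throughout the region that a large ball can sweep out from the goal. If that region is the whole world, the symmetry quotient is minimal up to duplicate actions (Theorems 2 and 3).
- For compass moves with symmetric noise and a uniquely rewarded goal, the same conclusion holds in every finite $d$-dimensional box with sides at least $2d$. It also holds in every planar world swept out by a $3\times3$ square, provided the world is rectangular near the goal (Theorem 4).

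The first two results allow any dimension and any finite set of steps that reaches the whole lattice. Apart from the goal condition the rewards are arbitrary, and the homomorphism is not assumed to respect the geometry.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 passes from homomorphisms to lumpings of a random walk, and Section 5 proves the main theorems. Section 6 shows that the conditions on noise, width and the goal cannot simply be dropped. Section 7 treats compass moves, and Section 8 discusses consequences and limits.

## 2 Basics and Notation

### 2.1 MDPs and homomorphisms

An MDP $\mathcal M$ has a finite or countable state set $S$, finite action sets, transition probabilities $P$ and rewards $R$. A *homomorphism* from $\mathcal M$ to $\mathcal M'$ consists of a surjection $f$ of states and, for each state $x$, a surjection $g_x$ from the actions at $x$ to those at $f(x)$, such that

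$$P'(f(x),g_x(a),y')=\sum_{f(y)=y'}P(x,a,y),\qquad R'(f(x),g_x(a))=R(x,a).$$

The fibres of $f$ form its *state partition*. For any partition, $[x]$ is the block of $x$, and $x\sim y$ means $[x]=[y]$.

Each action at $x$ gives a distribution of the next block. Suppose that rewards depend only on the state. Then a partition is the state partition of a homomorphism exactly when any two states in a block have the same reward and the same *set* of next-block distributions. Necessity is immediate. For sufficiency, use the distinct distributions as the actions of the image.

An *automorphism* is a homomorphism from $\mathcal M$ to itself whose maps are all bijections. The orbits of any group of automorphisms satisfy the condition above. The $\mathrm{Aut}\,\mathcal M$-reduced image has the orbits of the full group as its states. A *minimal image* has the blocks of the coarsest state partition as its states, and has no duplicate actions [15].

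### 2.2 Gridworlds

Fix a finite set $E\subset\mathbb Z^d$ of *steps* such that every lattice vector is a sum of steps.

**Definition:** A *gridworld* consists of a set $S\subseteq\mathbb Z^d$ of *cells*, finitely many distinct distributions $\mu_a$ on $E$, and a function $r:S\to\mathbb R$. Action $a$ at cell $x$ earns $r(x)$ and draws a step $e$ from $\mu_a$. The next state is $x+e$ if this is a cell, and $x$ otherwise.

The origin is a *goal* if it is a cell and no other cell has its reward. A goal is always a block by itself, so making it absorbing changes none of our results.

Let $G(\mathcal M)$ be the group of maps $x\mapsto wx+t$ that preserve $S$ and $r$, where $t\in\mathbb Z^d$ and $w\in GL_d(\mathbb Z)$ permutes the distributions $\mu_a$. Each such map, with its permutation of the actions, is an automorphism.

**Definition:** The gridworld is *noisy* if there is a distribution $\nu$ with support $E$ that has the following property. For any two labellings $\phi,\phi'$ of $E$,

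$$\{\phi_*\mu_a\}_a=\{\phi'_*\mu_a\}_a\ \text{ as sets}\quad\Longrightarrow\quad\phi_*\nu=\phi'_*\nu .$$

Here $\phi_*\mu$ is the distribution of $\phi(e)$ when $e$ is drawn from $\mu$.

**Lemma 1:** A gridworld is noisy in each of the following cases.

1. (*Random slip.*) The actions are the steps, and $\mu_a=(1-\varepsilon)\delta_a+\varepsilon\nu$, where $0<\varepsilon<1$ and $\nu$ has support $E$.
2. (*Generic noise.*) For all actions $a,b$ and sets $X,Y\subseteq E$, the equality $\mu_a(X)=\mu_b(Y)$ implies $|X|=|Y|$. Here $\nu$ is uniform.
3. (*Sideways slip.*) The actions are the four planar compass moves, and each is replaced by each perpendicular move with probability $\varepsilon$, where $0<\varepsilon<1/4$. Here $\nu$ is uniform.

**Proof:** In case 1, put $p=\phi_*\nu$ and let $T$ be its support. The actions give the distinct distributions $(1-\varepsilon)\delta_j+\varepsilon p$ for $j\in T$. Each has support $T$, and their sum is $(1-\varepsilon)1_T+\varepsilon|T|p$. This determines $p$.

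In case 2, $\phi_*\mu_a=\phi'_*\mu_b$ implies that $\phi$ and $\phi'$ use each label equally often.

In case 3, $\phi(a)$ is the only label with mass above $1/2$ under action $a$. Subtracting $(1-2\varepsilon)\delta_{\phi(a)}$ reveals the unordered pair of labels on the perpendicular axis. The set of these pairs determines all four labels with multiplicity. □

Case 2 covers almost all noise models with full support on $E$. This remains true when we tie entries of the $\mu_a$ together, for example to make the dynamics symmetric. Each forbidden equality fails at the point where all $\mu_a$ are uniform, so it cuts out a proper affine subspace of the tied family.

Let $W$ be the group of all $w\in GL_d(\mathbb Z)$ that preserve $\nu$. A *motion* is a map $x\mapsto wx+t$ with $w\in W$ and $t\in\mathbb Z^d$. We write $|x|$ for Euclidean length and $B(o,k)$ for the set of lattice points within distance $k$ of $o$. Put

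$$m=|E|^d,\qquad \ell=\max_{e\in E}|e|,\qquad \eta=\min_{|\xi|=1}\max_{e\in E}\xi\cdot e,\qquad \rho=8\ell^2m^2/\eta .$$

We have $\eta>0$ because sums of steps reach the whole lattice. We have $|W|\le m$ because an element of $W$ is determined by the images of a basis of $\mathbb R^d$ contained in $E$.

## 3 Related Work

Dean and Givan [5] introduced model minimization for MDPs, extending the lumping of Markov chains [9]. Zinkevich and Balch [18] and Ravindran and Barto [15] added symmetries. Later work studied the complexity of finding symmetries [13], built them into neural networks [17], and looked for them in equivalent reformulations of an MDP [8]. That work passes from a symmetry to a reduction. We go in the other direction.

For the simple random walk on a regular graph, lumpings are equitable partitions. Godsil [6] showed that every equitable partition of a compact graph, in Tinhofer's sense, is an orbit partition. Arvind et al. [2] study the finite graphs with this property. Kiefer, Ponomarenko and Schweitzer [10] showed that colour refinement separates all vertices of a 3-connected planar graph once three suitable vertices are marked.

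On lattices, equitable partitions with finitely many blocks are called perfect colourings, and they need not be orbit partitions [14]. Baburin [3] enumerates orbit partitions of cubic lattices. Lumpings of walks on finite groups are studied in [4], and non-schurian Schur rings [7] give further partitions that do not come from symmetries. We know of no earlier classification of lumpings with a finite block for general walks on $\mathbb Z^d$.

The closest result in spirit is continuous. Mendes and Radeschi [12] characterize the invariant rings of finite orthogonal groups among the algebras that contain the squared radius and are closed under the Laplacian. Our use of a quadratic invariant is inspired by theirs, but we must first prove that one exists.

We borrow two further techniques. The Fourier estimates in Lemma 5 are those of the local central limit theorem [11]. The propagation arguments are related to zero forcing [1] and to the leading-term proof that Laurent polynomials have no zero divisors.

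## 4 Homomorphisms and Lumpings

**Definition:** A partition of $S$ is a *lumping* if, whenever $x\sim y$,

$$\nu(D-x)=\nu(D-y)\quad\text{for every block }D\ne[x].\tag{1}$$

When $S=\mathbb Z^d$, equation (1) also holds for $D=[x]$, since the probabilities sum to one.

**Lemma 2:** The state partition of any homomorphism of a noisy gridworld is a lumping.

**Proof:** Let $x\sim y$. Label each step by the block to which it leads from $x$, and likewise from $y$. The two labellings give the same set of action distributions, so they give the same distribution under $\nu$. The mass of a block $D\neq[x]$ is $\nu(D-x)$ in the first and $\nu(D-y)$ in the second. □

Equation (1) compares sums, so unrelated cells might satisfy it by cancellation. The next lemma limits such cancellation.

**Lemma 3:** Let $u:\mathbb Z^d\to\mathbb R$ be nonzero at $z$ and at no more than $2m$ points in all. Let $|z-o|>\rho$. Then there are lattice points $x$ and $y$, both strictly closer to $o$ than $z$ is, such that

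$$\sum_e\nu(e)u(x+e)\ne0,\qquad\sum_e\nu(e)u(y-e)\ne0 .$$

**Proof:** Join two points of the support of $u$ when their distance is at most $2\ell$, and let $U$ be the component of $z$. Put $\xi=(o-z)/|o-z|$. Order the lattice by the inner product with $\xi$, breaking ties lexicographically. This total order is invariant under translation.

Let $p$ be the largest point of $U$, let $e$ be the largest step, and put $y=p+e$. Suppose $y=p'+e'$ with $u(p')\ne0$ and $e'\in E$. Then $p'\in U$, and maximality gives $p'=p$ and $e'=e$. So the second sum equals $\nu(e)u(p)\ne0$.

We have $\xi\cdot(y-z)\ge\eta$ and $|y-z|\le4\ell m$. Therefore

$$|y-o|^2\le|z-o|^2-2\eta|z-o|+16\ell^2m^2<|z-o|^2 .$$

The same argument with $-E$ in place of $E$ gives $x$. □

**Definition:** Given a lumping and a group $\Gamma$ of motions, a lattice point $x$ is *settled* if it is a cell and $[x]=\Gamma x$.

The settled points form a $\Gamma$-invariant union of blocks. We do not assume that $\Gamma$ preserves $S$.

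**Lemma 4:** (*Propagation*) Let $|\Gamma|\le m$, and let $z$ be a cell with $|z-o|>\rho$. If every lattice point strictly closer to $o$ is settled, then $z$ is settled.

**Proof:** Suppose not. Then $D=[z]$ contains no settled point.

Take $z'\in D$ and put $u=\sum_{\gamma\in\Gamma}(\delta_{\gamma z}-\delta_{\gamma z'})$. Let $y$ be settled, with stabilizer $\Gamma_y$. The linear parts of motions preserve $\nu$, so

$$\sum_e\nu(e)u(y-e)=\sum_\gamma\big(\nu(\gamma^{-1}y-z)-\nu(\gamma^{-1}y-z')\big)=|\Gamma_y|\big(\nu([y]-z)-\nu([y]-z')\big).$$

This is zero by (1). Lemma 3 forces $u(z)=0$, so $z'\in\Gamma z$. Thus $D\subseteq\Gamma z$, and in particular $|D|\le m$.

Now take $\gamma\in\Gamma$ and put $u=1_D-1_{\gamma^{-1}D}$. For settled $x$ we have $x\sim\gamma x$, and hence

$$\sum_e\nu(e)u(x+e)=\nu(D-x)-\nu(D-\gamma x)=0 .$$

Again $u(z)=0$, which means $\gamma z\in D$. So $D=\Gamma z$, a contradiction. □

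## 5 Lumpings and Symmetries

Lemma 4 needs a large settled ball to start from. We first find one in the absence of walls.

### 5.1 Worlds without walls

**Lemma 5:** Suppose a lumping of $\mathbb Z^d$ has a finite block $C$. Then there are an inner product on $\mathbb R^d$ and a point $c\in\mathbb R^d$ such that $q(x)=\langle x-c,x-c\rangle$ is constant on every block.

**Proof:** Put $\nu_0=(\delta_0+\nu)/2$. By (1), averaging over a step drawn from $\nu_0$ preserves the functions that are constant on blocks. So $x\mapsto\nu_0^{*n}(C-x)$ is constant on blocks for every $n$.

Since $\eta>0$, the function $\theta\mapsto\sum_e\nu_0(e)e^{\theta\cdot e}$ attains a minimum $\lambda$ at some $\theta$. The distribution $\mu(e)=\nu_0(e)e^{\theta\cdot e}/\lambda$ has mean zero and a positive definite covariance $\Sigma$. Let $\varphi$ be its characteristic function. The support of $\mu$ contains $0$ and generates the lattice, so $|\varphi(t)|\le e^{-b|t|^2}$ on $[-\pi,\pi]^d$ for some $b>0$. Write

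$$I_n(p)=\int_{[-\pi,\pi]^d}\varphi(t)^np(t)\,dt .$$

We need three estimates. First, if $p$ is a homogeneous polynomial of degree $j$, then rescaling and dominated convergence give

$$n^{(d+j)/2}I_n(p)\to\int_{\mathbb R^d} e^{-t\cdot\Sigma t/2}p(t)\,dt.\tag{2}$$

Second, if $p=O(|t|^3)$, then $I_n(p)=O(n^{-(d+3)/2})$.

Third, $\varphi(t)-\varphi(-t)=O(|t|^3)$ because the mean is zero. Hence

$$|\varphi(t)^n-\varphi(-t)^n|=O\big(n|t|^3e^{-b(n-1)|t|^2}\big).$$

Pairing $t$ with $-t$ shows that $n^{(d+2)/2}I_n(it_j)$ is real and bounded for each coordinate $t_j$. Fix a subsequence of $n$ along which these numbers converge, to $\beta_j$ say.

Let $x\sim y$. We have $\nu_0^{*n}(v)=\lambda^ne^{-\theta\cdot v}\mu^{*n}(v)$. Fourier inversion therefore gives $I_n(V)=0$ for all $n$, where

$$V(t)=\sum_{z\in C}\big(e^{(\theta+it)\cdot(x-z)}-e^{(\theta+it)\cdot(y-z)}\big).$$

The term of order $n^{-d/2}$ gives $V(0)=0$, so $\theta\cdot x=\theta\cdot y$. Let $\bar z$ be the mean of $C$ under weights proportional to $e^{-\theta\cdot z}$. Up to a positive factor,

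$$V(t)=it\cdot(x-y)-\tfrac12\big[(t\cdot(x-\bar z))^2-(t\cdot(y-\bar z))^2\big]+O(|t|^3).$$

Multiply $I_n(V)=0$ by $n^{(d+2)/2}$ and pass to the limit along the subsequence. With $Z=\int e^{-t\cdot\Sigma t/2}dt$, we find that

$$v\mapsto\tfrac Z2\,(v-\bar z)\cdot\Sigma^{-1}(v-\bar z)-\beta\cdot v$$

has the same value at $x$ and at $y$. This function does not depend on the pair $x,y$. Completing the square gives $q$. □

**Theorem 1:** Every lumping of $\mathbb Z^d$ that has a finite block is the orbit partition of a finite group of motions.

**Proof:** Take $q$ and $c$ from Lemma 5.

*Step 1: blocks have bounded size.* Let $x\sim y$. By (1), $q(x+e)$ and $q(y+e)$ have the same distribution under $\nu$. So there is a map $\pi:E\to E$ with

$$q(y)=q(x),\qquad q(y+e)=q(x+\pi e)\quad(e\in E).\tag{3}$$

Subtracting the first equation from the others gives

$$2\langle y-c,e\rangle+\langle e,e\rangle=2\langle x-c,\pi e\rangle+\langle\pi e,\pi e\rangle .$$

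Fix a basis of $\mathbb R^d$ in $E$. The equations for the basis vectors have a unique solution $y=g_\pi x$, where $g_\pi$ is an affine map that depends only on the values of $\pi$ on the basis. Hence every block has at most $m$ points.

*Step 2: at generic points the maps are motions.* Call $\pi$ *persistent* if (3) holds with $y=g_\pi x$ for all $x\in\mathbb R^d$. For each other $\pi$, choose one equation of (3) that does not hold identically. The difference of its sides is a nonzero polynomial in $x$. Let $F$ be the product of these polynomials and of the nonzero polynomials $q(x+e)-q(x+e')$ for $e\ne e'$.

Call a lattice point *generic* if $F$ does not vanish there. If $x$ is generic and $y\sim x$, then $y=g_\pi x$ for a persistent $\pi$.

Let $\pi$ be persistent and put $g=g_\pi$. Since $q\circ g=q$, the map $g$ fixes $c$, and its linear part $w$ is orthogonal for our inner product. For all $x$,

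$$q(x+\pi e)=q(gx+e)=q(x+w^{-1}e).$$

So $\pi e=w^{-1}e$. Thus $w$ permutes $E$ and lies in $GL_d(\mathbb Z)$.

Suppose now that $x$ is generic and $gx\sim x$. The values $q(x+e)=q(gx+we)$ are distinct for distinct $e$. So the block $[x+e]$ is reached from $x$ only by the step $e$, and can be reached from $gx$ only by the step $we$. Equation (1) gives

$$\nu(we)=\nu(e),\qquad g(x+e)\sim x+e\quad(e\in E).\tag{4}$$

In particular $g$ is a motion.

*Step 3: these motions preserve every block.* For each ordered pair of points of $B(0,\rho)$, fix a path of steps from the first to the second. Let $T$ be the finite set of all points on these paths. The polynomial $\prod_{v\in T}F(\,\cdot+v)$ is nonzero, so there is a lattice point $o$ for which all of $o+T$ is generic.

Let $x\in B(o,\rho)$ and $y\sim x$, and write $y=gx$ as in Step 2. Applying (4) along the paths shows that $gx'\sim x'$ throughout $B(o,\rho)$.

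Suppose $gz\not\sim z$ for some $z$, and choose $z$ as close to $o$ as possible. Put $D=[z]$ and $u=1_D-1_{g^{-1}D}$. By Step 1, Lemma 3 applies. It gives a closer point $x'$ with $\nu(D-x')\ne\nu(D-gx')$. This contradicts $gx'\sim x'$.

So $g$ belongs to the group $\Gamma$ of all motions that map every block onto itself. These motions preserve $q$ and hence fix $c$, so $|\Gamma|\le|W|\le m$. We have shown that $B(o,\rho)$ is settled for $\Gamma$. By Lemma 4 there is no closest unsettled point, so every point is settled. □

### 5.2 Worlds with walls

**Definition:** A lattice point $o$ is *clear* if $B(o,\rho+1)\subseteq S$. The *swept region* is the union of the balls $B(o,\rho+1)$ over the clear points $o$ that are joined to the origin by a path of clear points with unit steps.

**Theorem 2:** There is a number $k$, depending only on $\nu$, with the following property. Let $S\supseteq B(0,k)$, and take any lumping of $S$ in which $\{0\}$ is a block. Then there is a subgroup $\Gamma\le W$ such that $[x]=\Gamma x$ for every cell $x$ of the swept region.

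**Proof:** We first show that, for large $k$, the ball $B(0,\rho+1)$ is settled for some $\Gamma\le W$. Suppose there are counterexamples $(S_n,\sim_n)$ with $S_n\supseteq B(0,n)$ for arbitrarily large $n$.

Let $\tau_n(x)$ be the least number of steps from $x$ to the origin within $S_n$, and let $\tau(x)$ be the corresponding number in $\mathbb Z^d$. By (1) and induction on $j$, each set $\{\tau_n\le j\}$ is a union of blocks. For fixed $x$ and large $n$ we have $\tau_n(x)=\tau(x)$. The block of $x$ then lies in the finite set $B(0,\ell\tau(x))$.

By a diagonal argument, we may assume that the block of each lattice point is eventually constant. The limiting blocks partition $\mathbb Z^d$, satisfy (1) and include $\{0\}$. By Theorem 1 they are the orbits of a group of motions. This group fixes the origin, so it is a subgroup $\Gamma\le W$. For large $n$, all points of $B(0,\rho+1)$ have their limiting blocks, which is a contradiction.

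Now let $o$ and $o'$ be clear points at distance one, with $B(o,\rho+1)$ settled. Then $B(o',\rho)$ is settled. Lemma 4, applied in order of distance from $o'$, settles $B(o',\rho+1)$. Repeating this along paths of clear points covers the swept region. □

For any finite group of motions there is a lattice point $x$ such that the points $x+e$, for $e\in E$, lie in different orbits. Indeed, each equation $\gamma(x+e)=x+e'$ with $e\ne e'$ defines an empty or proper affine subspace, since the group contains no nonzero translation. Fix such an $x$ for $W$, and enlarge $k$ so that $B(0,k)$ contains $x$ and $x+E$.

### 5.3 Minimal images

**Theorem 3:** Let $\mathcal M$ be a noisy gridworld that satisfies one of the following conditions.

- (a) $S=\mathbb Z^d$, and some reward value is taken on a finite nonempty set.
- (b) The origin is a goal, $B(0,k)\subseteq S$, and the swept region is all of $S$.

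Then the state partitions of the homomorphisms of $\mathcal M$ are exactly the orbit partitions of the subgroups of $G(\mathcal M)$.

**Proof:** Every such orbit partition comes from a homomorphism. Conversely, take a homomorphism. By Lemma 2 and Theorem 1 or 2, its state partition consists of the orbits of a finite group $\Gamma$ of motions. So $\Gamma$ preserves $S$ and $r$.

It remains to show that $\Gamma$ permutes the actions. Choose a cell $x$ such that the points $x+e$ are cells in different orbits. Let $\gamma\in\Gamma$ have linear part $w$. Each action $a$ at $x$ has the same next-block distribution as some action $b$ at $\gamma x$. The block $[x+e]$ is reached from $x$ only by $e$, and from $\gamma x$ only by $we$. Hence $\mu_b(we)=\mu_a(e)$ for all $e$, and $\gamma\in G(\mathcal M)$. □

**Corollary:**

1. Under either condition of Theorem 3, the states of a minimal image are the orbits of $G(\mathcal M)$. Deleting duplicate actions from the $\mathrm{Aut}\,\mathcal M$-reduced image gives a minimal image.
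2. Let $\mathcal M$ be a noisy gridworld with a goal at the origin, with $B(0,k)\subseteq S$, and with otherwise arbitrary walls. If the swept region has $N$ cells, then every homomorphic image has at least $N/|W|$ states.

**Proof:** By Theorem 3, the orbit partition of $G(\mathcal M)$ is the coarsest state partition. The orbit partition of $\mathrm{Aut}\,\mathcal M$ is a state partition that is at least as coarse, so the two coincide. This gives part 1. Part 2 follows from Lemma 2 and Theorem 2. □

## 6 Three Examples

All three examples use the four planar compass moves. Slips are uniform, so $W$ is the group of the eight symmetries of the square.

**Example 1** (*Noise*). Take the diamond of the introduction, with reward 1 at the origin and 0 elsewhere. Call the set $|x_1|+|x_2|=j$ shell $j$.

With deterministic actions, a cell of shell $j$ with $0<j<n$ can move to shells $j-1$ and $j+1$ and to no others. A cell of shell $n$ can move to shell $n-1$ or stay put. So the shells form a state partition with $n+1$ blocks.

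With any positive slip probability, Lemma 6 below confines each block to a $W$-orbit. The minimal image then has at least $(2n^2+2n+1)/8$ states.

**Example 2** (*Width*). Take a large square hall centred at the goal, with random slip and zero reward off the goal. Choose eight boundary cells that form a $W$-orbit, and number these doors $1,\dots,8$ around the hall. Join the pairs 1–2, 3–4, 5–8 and 6–7 by corridors outside the hall. Give the corridors width one and equal lengths, winding them where necessary without creating further adjacencies.

Partition the hall into $W$-orbits, and the corridor cells by their distance from the hall. This is a state partition, and all eight doors lie in one block.

An automorphism preserves adjacency, so it maps the hall to itself by an element of $W$. The only element that takes door 3 to door 5 is a quarter turn. It takes the pair 3–4 to 5–6, which are not joined. So doors 3 and 5 are equivalent, but no automorphism relates them.

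**Example 3** (*A goal*). This construction is familiar from perfect colourings [14]. Take $S=\mathbb Z^2$ with random slip, and put

$$r(x)=(-1)^{x_1}\sigma(x_1+x_2),$$

where $\sigma$ is a sequence of signs that is not periodic. Every cell has two neighbours of each reward, so there is a homomorphic image with two states.

Automorphisms act as symmetries of the square lattice. If they had finitely many orbits, they would include a translation subgroup of finite index, and $\sigma$ would be periodic. So the $\mathrm{Aut}\,\mathcal M$-reduced image is infinite.

## 7 Special Forms of Gridworlds

The radius $\rho$ is large, and a ball cannot sweep the corners of a rectangular room. For compass moves a direct argument does better.

A *compass world* is a noisy gridworld in which $\nu$ is uniform on the $2d$ unit vectors and every signed permutation of the coordinates permutes the actions. Uniform random slip and sideways slip are examples. Here $W$ is the group of signed permutations, and (1) says that equivalent cells have equally many neighbours in each other block.

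In the next two lemmas we fix a lumping for this $\nu$ in which $\{0\}$ is a block. We write $|x|_1=\sum_i|x_i|$.

**Lemma 6:** Suppose the set of cells with $|x|_1\le n$ is closed under moving one step towards the origin. Then $[x]\subseteq Wx$ for each of these cells.

**Proof:** The least number of steps to the origin is constant on blocks. It is at least $|x|_1$, with equality when $|x|_1\le n$. So if $x\sim y$ and $|x|_1=j\le n$, then $|y|_1=j$.

We use induction on $j$, the case $j=0$ being clear. If $x$ has $p\geq1$ nonzero coordinates, it has $p$ neighbours one step closer to the origin. Their squared lengths are $|x|^2-2|x_i|+1$. By induction and (1), the cell $y$ gives the same list of numbers, with multiplicity.

The sum of the list is $p|x|^2-2j+p$, so $|x|=|y|$. The list then shows that $x$ and $y$ have the same absolute coordinates up to order. □

**Lemma 7:** Suppose $S\cap[-dn,dn]^d$ is a box. Suppose also that $X=S\cap[-n,n]^d$ contains a cell $x_0$ whose coordinates have distinct nonzero absolute values. Then $X$ is settled for some $\Gamma\le W$.

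**Proof:** By Lemma 6, the block of each cell of $X$ lies in its $W$-orbit, and hence in $X$.

We grow a box $Y$ from $\{x_0\}$ to $X$. The *height* of the face of $Y$ with outward direction $e$ is the value of $x\cdot e$ on that face. Initially the $2d$ heights are distinct. Take the faces in decreasing order of initial height. Push each one outwards, a layer at a time, until it reaches the corresponding face of $X$.

Suppose the current face has direction $e$ and height $h<n$, and let $x$ lie on it. All faces not yet treated are lower. Therefore:

(∗) If $e'\ne e$ and $x\cdot e'=h$, then either $x+e'\in Y$, or $e'$ points through a finished face and $x+e'\notin S$.

Let $w\in W$ satisfy $wx_0\sim x_0$. We maintain two claims as $Y$ grows:

- $wx\sim x$ for every $x\in Y$.
- If a finished face has direction $e'$ and height $h<n$, then the face of $X$ with direction $we'$ also has height $h$.

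Take $x$, $e$ and $h$ as above. The neighbours of $x$ with squared length $|x|^2+2h+1$ are the points $x+e'$ with $x\cdot e'=h$. By (1), the cells among these points and the cells among their images under $w$ occupy the same blocks, with multiplicity.

By (∗) and the two claims, the terms with $e'\ne e$ match. So $x+e$ is a cell exactly when $w(x+e)$ is, and in that case the two are equivalent. This extends the first claim when the face moves. It establishes the second when the face stops below height $n$.

Thus $w$ lies in the group $\Gamma=\{w\in W: wx\sim x\text{ for all }x\in X\}$. In particular, $x_0$ is settled.

Now grow $Y$ again, assuming inductively that it is settled. Let $z=x+e$ be a new cell and let $z'\sim z$. By (1), $z'$ has a neighbour in $\Gamma x$. So $z'=\gamma(x+e')$ for some $\gamma\in\Gamma$ and step $e'$, and $x+e'\sim z$. Comparing lengths gives $x\cdot e'=h$.

By (∗), either $e'=e$ or $x+e'$ is settled. In both cases $z'\in\Gamma z$. So $z$ is settled. □

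**Theorem 4:** Let $\mathcal M$ be a compass world with a goal at the origin. The conclusions of Theorem 3 and of part 1 of its corollary hold in each of the following cases.

- (a) $S$ is a finite box with at least $2d$ cells along each side. The goal may be anywhere in the box.
- (b) $d=2$, and $S$ is the union of a family of $3\times3$ squares that is connected under unit translations. Also, $S\cap[-6,6]^2$ is a rectangle with at least four cells along each side.

**Proof:** All of $W$ permutes the actions. So it suffices to show that, for every lumping with block $\{0\}$, all cells are settled for some $\Gamma\le W$.

In case (a), the box contains a point $(\pm1,\pm2,\dots,\pm d)$. Apply Lemma 7 with $n$ large.

In case (b), Lemma 7 with $n=3$ settles $X=S\cap[-3,3]^2$. This includes a square of the family that contains the goal. It remains to show that if a square with centre $v$ is settled, and its translate by a unit vector $e$ lies in $S$, then the translate is settled.

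*The middle cell.* Suppose $t=v+2e$ is unsettled. It is then the only unsettled neighbour of $v+e$. By (1), every member of $[t]$ has a neighbour in $\Gamma(v+e)$, and every point of that orbit has a neighbour in $[t]$. Hence $[t]=\Gamma t$, a contradiction.

*A corner cell.* Let $z=t+f$, where $f$ is a unit vector perpendicular to $e$. Suppose $z$ is unsettled, and put

$$D=[z],\qquad u=z-e,\qquad z_1=u+f .$$

Since $z\notin X$, both $z$ and $t$ have length at least 3. A nontrivial rotation in $W$ moves each of them by at least $3\sqrt2$. So any element of $\Gamma$ that moves either of them by a nonzero distance of at most $\sqrt{10}$ is a reflection in an axis or a diagonal.

The only neighbours of $u$ that can be unsettled are $z$ and $z_1$. By (1), $D\subseteq\Gamma z\cup\Gamma z_1$, and every point of $\Gamma u$ has a neighbour in $D$. If $D$ missed $\Gamma z_1$, we would have $D=\Gamma z$. So $D$ meets $\Gamma z_1$.

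The cell $z$ has the two settled neighbours $u$ and $t$. Applying (1) to $z$ and a point of $D\cap\Gamma z_1$ shows that $z_1$ has a neighbour $\sigma t\ne u$ with $\sigma\in\Gamma$. The displacement $\sigma t-t$ is one of $3f-e$, $2f$ and $2f-2e$.

The first is not a displacement of any reflection in $W$. The second makes $z_1=\sigma(u-f)$ settled, although $D$ meets its orbit. So the third holds. Then $\sigma$ is the reflection in the diagonal through $u$ and $v$, and $z_1=\sigma z$. Thus $D\subseteq\Gamma z$.

If $\sigma z\in D$, then $u$ has two neighbours in $D$. So does every point of $\Gamma u$, which gives $D=\Gamma z$. Hence $\sigma z\notin D$.

Since $\sigma t\sim t$, the cell $\sigma t$ has a neighbour in $D$. This neighbour is neither $\sigma z$ nor the settled cell $\sigma(t-e)$. So $t+e$ or $t-f$ lies in $\Gamma z$.

In the first case, a mirror passes through $t$ parallel to the mirror of $\sigma$ and distinct from it. This is impossible because all mirrors contain the origin. In the second case, a mirror passes through $t$ in the direction $e$. It meets the mirror of $\sigma$ at $v$, so $v=0$ and $z\in X$. Both cases are contradictory, so $z$ is settled. □

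Case (a) includes the $5\times5$ world with a corner goal from [15], with uniform random slip and with any other rewards different from that of the goal. Case (b) includes worlds of several rooms with doorways three cells wide.

## 8 Discussion

A homomorphism may recode the actions independently at every state. In the worlds of Theorems 3 and 4, this freedom produces no state partition beyond those given by affine maps with a single permutation of the actions. The remark in [15] that the symmetry quotient is often minimal thus holds, up to duplicate actions, for every reward function that meets the goal condition. When the origin is a goal, the coarsest partition can be found by testing the elements of $W$, without partition refinement.

The same results limit what exact minimization can do. In a planar compass world covered by Theorem 4, no homomorphism reduces the number of states by more than a factor of eight. The much larger deterministic reduction of Example 1 is destroyed by arbitrarily small slips. Larger savings in such worlds therefore require something other than exact homomorphisms, for example approximate ones [16].

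Several cases remain open. The clearance $k$ in Theorem 2 comes from a compactness argument, and we have no explicit bound on it. We treat goals near walls only for compass moves. Among step distributions with a common support, Lemma 1 leaves out an exceptional set contained in finitely many hyperplanes, and we do not know whether Theorem 3 holds there. Finally, the proofs use exact equalities of probabilities. A quantitative version would say how accurate an approximate homomorphism must be before it is forced to follow a symmetry.
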